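# Sparsity-Constrained Optimal Transport in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-constrained optimal transport (OT) allows at most $k$ nonzeros in each column of an $m\times n$ transportation plan. Liu, Puigcerver and Blondel relax this nonconvex problem by duality, which amounts to regularizing with the squared $k$-support norm. They observe that gradient methods slow down as $k$ decreases. We ask whether sparsity really has a computational price. The relaxed regularizer couples all entries of a column, so fast algorithms for separable convex flows do not apply directly. We show that it is nevertheless the cost of a *linear* flow through a continuum of layers. Around any plan, the layers can be replaced by polylogarithmically many nodes per column while keeping a quarter of all possible progress. The relaxation is therefore solved to high accuracy by logarithmically many minimum-cost flows, in almost-linear time for every $k$. This holds for quadratic, entropic and other separable convex regularizers. The output has exact marginals, at most $kn+m-1$ nonzeros and a dual certificate, with no assumption on ties. In contrast, when both rows and columns are constrained, the relaxation is as hard as general linear programming, for every fixed $k\ge2$ and even with uniform marginals.

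## 1 Introduction

Discrete optimal transport (OT) is a network flow problem, and it can now be solved in time almost linear in the size of its input (Chen et al., 2022). The same work handles convex costs that are separable over arcs. It thus covers the two most common regularizers, entropic (Cuturi, 2013) and quadratic (Blondel et al., 2018).

Neither regularizer lets the user prescribe the number of nonzeros in the plan. Motivated by mixtures of experts, Liu et al. (2023) add a cardinality constraint to each column and solve the dual or semi-dual problem. Their formulation is equivalent to unregularized OT when $k=1$ and to quadratically-regularized OT when $k=m$. They describe a trade-off: a smaller $k$ gives sparser plans, but a less smooth objective and slower convergence.

Both ends of this family can be solved in almost-linear time, but the cases in between look harder. Their primal regularizer is not separable, and their semi-dual is not differentiable. Generic first-order guarantees are polynomial in $1/\varepsilon$. A cutting-plane method (Jiang et al., 2020) reaches high accuracy in $m^2n+m^3$ operations, up to logarithmic factors. We know of no earlier high-accuracy bound close to the input size $mn$.

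In this paper, we ask: **is sparsity-constrained OT harder than ordinary OT?** For the relaxation of Liu et al., the answer is no, whatever the value of $k$. If rows and columns are constrained together, the relaxation becomes as hard as linear programming (Table 1). We proceed as follows.

- We discuss earlier work in §2 and recall the formulation in §3.
- We show in §4 that the relaxation is exactly a linear flow problem with one extra continuous dimension.
- We compress that dimension in §5. This gives an iteration that removes a quarter of the optimality gap with each minimum-cost flow, and yields our main result (Proposition 5).
- We prove in §6 the hardness of two-sided constraints (Proposition 6).

| Problem | Structure | High-accuracy solution |
|---|---|---|
| Unregularized ($k=1$) | Linear flow | Almost-linear time (Chen et al., 2022) |
| Regularized, no constraint ($k=m$) | Separable convex flow | Almost-linear time (Chen et al., 2022) |
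| Columns constrained, any $k$ | Layered linear flow | **Almost-linear time** (Proposition 5) |
| Rows and columns constrained, $k\ge2$ | Two coupled flows | **As hard as linear programming** (Proposition 6) |

*Table 1: Complexity of the convex problems obtained by duality.*

**Notation and network flow tools.** We write $t_j$ and $c_j$ for the columns of matrices $T$ and $C$. We let $b\triangle^m=\{t\in\mathbb R^m_+:\langle t,\mathbf 1\rangle=b\}$ and $[u]_+=\max(u,0)$. The $i$-th largest entry of a vector $t$ is $t_{[i]}$, and $\|t\|_0$ is its number of nonzeros.

Consider a network with $n'$ nodes, $m'$ arcs, and integer supplies, capacities and costs bounded by $U\ge2$. With high probability, an integral minimum-cost flow can be found in time $(m')^{1+o(1)}\log^2U$ (Chen et al., 2022, Theorem 1.1). It can also be found in time $\tilde O((m'+(n')^{1.5})\log^2U)$ (van den Brand et al., 2021, Theorem 1.4). Optimal node potentials are shortest-path distances in the residual graph, and take $\tilde O(m'\log U)$ further time (Bernstein et al., 2022).

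## 2 Related work

**Sparse optimal transport.** The formulation we study, and its link with the $k$-support norm, are due to Liu et al. (2023). Their solvers cost $O(mn\log k)$ per iteration, and they give no bound on the number of iterations. Manupriya et al. (2024) consider an unbalanced version and give greedy approximation algorithms for the nonconvex problem.

**Convex envelopes.** The closed form in Proposition 1 is not new. Argyriou et al. (2012) obtained it in the quadratic case. Kim et al. (2022) convexify permutation-invariant functions by majorization, and the same threshold governs optimal unbiased sparsification (Barnes et al., 2024). We use it to identify the envelope with a flow whose inputs are the entries of the plan. The network is a priced, continuous version of Horn's (1974) network for preemptive scheduling. Mairal et al. (2011) use different networks to compute proximal operators of structured sparsity norms.

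**Convex flows.** Reducing separable convex problems to linear ones is classical (Hochbaum and Shanthikumar, 1990). Our outer loop follows the principle of iterative refinement (Adil et al., 2019). The closest nonseparable precedent we know is Axiotis et al. (2021), who minimize sums of submodular functions by repeatedly approximating each term with a graph. Their loss is polynomial in the number of variables in a term. Here each term has $m$ variables, and we need a model of nearly linear size with only a constant loss.

**Hardness of structured problems.** Two-commodity flow can simulate any linear program (Itai, 1978), even under nearly-linear time reductions that allow approximation (Ding et al., 2022). Průša and Werner (2019) prove similar results for several linear relaxations. The first step of our reduction, which removes large coefficients, is standard in that literature.

## 3 Optimal transport with sparsity constraints

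In this section, we recall the framework of Liu et al. (2023), with a general separable regularizer.

**Primal formulation.** Let $a\in\triangle^m$ and $b\in\triangle^n$ have positive entries. Let $E\subseteq[m]\times[n]$ be a set of admissible pairs; the usual dense case has $|E|=mn$. We write $\mathcal U(a,b)$ for the set of nonnegative matrices supported on $E$ with marginals $a$ and $b$, and assume it is nonempty. We describe columns as vectors in $\mathbb R^m$, with $1\le k\le m$. If column $j$ has only $m_j$ admissible rows, statements about that column are read on those rows, with $m_j$ and $\min(k,m_j)$ in place of $m$ and $k$.

Let $\omega:[0,1]\to\mathbb R$ be continuous and convex, with $\omega(0)=0$. The nonconvex problem is

$$
\min_{T\in\mathcal U(a,b)}\ \langle T,C\rangle+\sum_{j=1}^n\Omega(t_j),
\qquad
\Omega(t)=\begin{cases}\sum_i\omega(t_i)&\text{if }\|t\|_0\le k,\\ \infty&\text{otherwise.}\end{cases}
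\tag{1}
$$

Liu et al. take $\omega(u)=\gamma u^2/2$. The choice $\omega(u)=\gamma u\log u$ gives a top-$k$ version of entropic OT.

**Semi-dual and relaxed formulations.** The semi-dual problem maximizes

$$
S(\alpha)=\langle\alpha,a\rangle+\sum_{j=1}^n\ \min_{t\in b_j\triangle^m}\big\{\langle c_j-\alpha,t\rangle+\Omega(t)\big\}.
\tag{2}
$$

On each scaled simplex, let $\Phi$ be the largest convex function below $\Omega$. The relaxed primal problem minimizes

$$
F(T)=\langle T,C\rangle+\sum_{j=1}^n\Phi(t_j)\quad\text{over }T\in\mathcal U(a,b).
\tag{3}
$$

Replacing $\Omega$ by $\Phi$ does not change (2). Hence $S(\alpha)\le F^\star\le F(T)$, where $F^\star$ is the value of (3). We call $(T,\alpha)$ an **$\varepsilon$-solution** if $T\in\mathcal U(a,b)$ and $F(T)-S(\alpha)\le\varepsilon$.

In the quadratic case, $\Phi$ is $\gamma/2$ times the squared $k$-support norm, and $F^\star$ is the common value of the dual and semi-dual. It also equals the value of (1) when the vectors $\alpha^\star-c_j$ have no ties (Liu et al., 2023, Proposition 3). As in that work, the problems we solve are (2) and (3), and the value of (1) can be larger.

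**Computational model.** For some integer $W\ge2$, the entries of $a$, $b$ and $C$ are multiples of $1/W$, and

$$
|c_{ij}|\le W,\qquad|\omega(u)-\omega(v)|\le W\sqrt{|u-v|}.
$$

We assume that $\omega$ can be evaluated to $r$ bits at an $r$-bit rational in time polynomial in $r$. Both examples above qualify. For $\varepsilon\in(0,1)$, we set $L=\log(mnW/\varepsilon)$.

## 4 Optimal transport with layered columns

In this section, we make (3) linear by adding a height variable.

**Layerings.** Draw a column as a bar chart. The constraint $\|t\|_0\le k$ says that every horizontal line meets at most $k$ bars. The regularizer charges the price $w(u)$ for each unit of area at height $u$, where $w$ is the right derivative of $\omega$. Note that $w$ is nondecreasing and integrable.

We now allow the bars to be cut up and moved vertically. A **layering** of $t$ is a measurable map $x:[0,1)\to[0,1]^m$ such that

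$$
\langle x(u),\mathbf 1\rangle\le k\ \text{ for all }u,\qquad\int_0^1x(u)\,du=t.
$$

Its cost is $\int_0^1w(u)\langle x(u),\mathbf 1\rangle\,du$. This freedom is exactly what convexification adds (a proof is in Appendix A.1).

> **Proposition 1 (Layered representation).** Let $t\in b\triangle^m$ with $0<b\le1$, and let
> $$h=\min_{0\le p<k}\ \frac1{k-p}\sum_{i>p}t_{[i]}.$$
> Then $\Phi(t)$ is the least cost of a layering of $t$. It equals $\sum_{i=1}^k\omega(\max(t_{[i]},h))$ and is attained by
> $$x_i(u)=\begin{cases}\min(1,t_i/h)&\text{if }u<h,\\ \mathbb 1[u<t_i]&\text{if }u\ge h.\end{cases}\tag{4}$$

For example, take $k=2$ and $t=(0.6,0.2,0.1,0.1)$. Then $h=0.4$. The layering is $(1,\frac12,\frac14,\frac14)$ below height $0.4$ and $(1,0,0,0)$ between heights $0.4$ and $0.6$.

**Flow interpretation.** Give column $j$ one node for each height $u$. Row $i$ can send at most $du$ to this node, at unit cost $c_{ij}+w(u)$. The node can forward at most $k\,du$ to the column. By Proposition 1, problem (3) is a linear minimum-cost flow in this network.

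Using layers of equal thickness gives a finite network, but its size grows polynomially in $1/\varepsilon$. For high accuracy, the layers must adapt to the current plan.

## 5 Sparsity-constrained OT by minimum-cost flows

In this section, we build a small network around a given plan and show that optimizing over it makes constant relative progress.

**Grid.** Fix a step $\delta$ such that $1/\delta$ is a multiple of $W$. A number, vector or plan is *on the grid* if its entries are multiples of $\delta$. In Propositions 2 and 3, we assume that $\omega$ is affine between consecutive grid points. This is arranged by interpolation, and the grid is never stored.

**Reserving places.** Fix a column $t$ on the grid, and order its entries so that $t_1\ge\dots\ge t_m$. The layering (4) can change at $k$ different heights. Separate nodes between all these heights would need about $km$ arcs.

However, whenever a bar ends, one more of the $k$ places becomes idle. Once $\rho$ places are idle, we can give private places to the next $\rho$ bars that end, and waste at most half of the idle capacity. Shared nodes are then needed only each time the number of idle places doubles.

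To make this precise, let $h^-$ and $h^+$ be $h$ rounded down and up to the grid. Put $v_i=\max(t_i,h^+)$ for $1\le i\le k$, and $v_i=1$ for $i\le0$. For each power of two $\rho$ with $1\le\rho\le k$, let

$$
I_\rho=[v_{k+1-\rho},\,v_{k+1-2\rho}),\qquad J_\rho=\{i\ge1:\ k-2\rho<i\le k-\rho\}.
$$

Since $v_k=h^+$, the intervals $I_\rho$ partition $[h^+,1)$. A **cell** consists of a set of rows $A$, an interval $I$ and a budget $q$. We use the cells in Table 2, omitting those with empty intervals.

| Type | Rows $A$ | Interval $I$ | Budget $q$ |
|---|---|---|---|
| Base (two cells) | $[m]$ | $[0,h^-)$ and $[h^-,h^+)$ | $k$ |
| Shared (one for each $\rho$) | $[m]\setminus J_\rho$ | $I_\rho$ | $k-\lvert J_\rho\rvert$ |
| Private (two for each $\rho$ and $i\in J_\rho$) | $\{i\}$ | $I_\rho\cap[0,t_i)$ and $I_\rho\cap[t_i,1)$ | $1$ |

*Table 2: The cells of a column. The sets $A\times I$ partition $[m]\times[0,1)$, and at each height the budgets sum to $k$.*

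**Local model.** Cut the interval $[u_0,u_1)$ of each cell at those points $u_0+2^e\delta$ and $u_1-2^e\delta$, for $e=0,1,2,\dots$, that lie inside it. This gives $O(\log(1/\delta))$ half-open **pieces** per cell.

Let $G_t(t')$ be the least cost of a layering $y$ of $t'$ that satisfies two conditions in every cell. The restriction $y_A$ must be constant on each piece, and $\sum_{i\in A}y_i\le q$ must hold throughout $I$. We set $G_t(t')=\infty$ if no such layering exists. The next proposition, proved in Appendix A.2, is the main step.

> **Proposition 2 (Local model).** Let $t\in b\triangle^m$ be on the grid. For every $t'\in b\triangle^m$,
> $$\Phi(t')\le G_t(t')\qquad\text{and}\qquad G_t\big(\tfrac34t+\tfrac14t'\big)\le\tfrac34\Phi(t)+\tfrac14\Phi(t').$$

The constant does not depend on $k$, $m$, $\delta$ or $\omega$. Neither smoothness nor strong convexity is needed.

**Computation.** Given a plan $T$ on the grid, consider

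$$
\min_{T'\in\mathcal U(a,b)}\ \langle T',C\rangle+\sum_{j=1}^nG_{t_j}(t'_j).
\tag{5}
$$

This is a minimum-cost flow with supplies $a$ and demands $b$. Each piece $[u,u+\ell)$ of a cell $(A,I,q)$ of column $j$ gets a node. Every row $i\in A$ has an arc to this node, with capacity $\ell$ and unit cost

$$
c_{ij}+\frac{\omega(u+\ell)-\omega(u)}{\ell}.
\tag{6}
$$

The node has an arc to column $j$, with capacity $q\ell$ and cost zero.

For a private cell, the capacity of this last arc is redundant. Within a column, the $r$-th private pieces of all rows can therefore share one node with an uncapacitated outgoing arc. When $\log(1/\delta)=O(L)$, the network has

$$
m+O(nL\log2k)\ \text{ nodes}\qquad\text{and}\qquad O(|E|\,L\log2k)\ \text{ arcs}.
\tag{7}
$$

All supplies and capacities are on the grid, so some optimal flow is on the grid too. One such flow gives both progress and a certificate (Appendix A.3).

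> **Proposition 3 (Linear convergence).** Solve (5) with each cost (6) perturbed by at most $\tau\ge0$. Let $T^+$ be the resulting plan, and let $\alpha$ be optimal multipliers for the row constraints. Then
> $$F(T^+)\le\tfrac34F(T)+\tfrac14S(\alpha)+2\tau.$$
> In particular, when $\tau=0$,
> $$F(T^+)-F^\star\le\tfrac34\big(F(T)-F^\star\big),\qquad F(T)-S(\alpha)\le4\big(F(T)-F(T^+)\big).$$

**Recovering a sparse plan.** Every iterate has exact marginals, so ties need no special treatment. An iterate may still contain many small entries. We remove them by the standard technique of cycle canceling (Sleator and Tarjan, 1983; Kang and Payor, 2015). The resulting count is the one suggested by the Shapley–Folkman lemma. Here $\omega$ is the original function of §3, and the proof is in Appendix A.4.

> **Proposition 4 (Sparsification).** From a plan $T$ on the grid, $O(|E|\log2|E|)$ arithmetic operations produce $T'\in\mathcal U(a,b)$ with at most $kn+m-1$ nonzeros and $F(T')\le F(T)+2knW\sqrt\delta$.

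**Summary: proposed method.** We interpolate $\omega$ on a fine grid and start from any feasible plan on that grid. We then solve (5) repeatedly, each time around the previous solution, and sparsify at the end. This gives our main result, proved in Appendix A.5.

> **Proposition 5 (Almost-linear time).** For every $k$, an $\varepsilon$-solution $(T,\alpha)$ in which $T$ has at most $kn+m-1$ nonzeros can be computed with $O(L)$ minimum-cost flows. Each has the size (7) and $O(L)$-bit data. With high probability, the total time is
> $$\min\big\{|E|^{1+o(1)},\ |E|+(m+n)^{1.5}\big\}\cdot L^{O(1)}.$$

For a dense $n\times n$ problem, the time is $n^2L^{O(1)}$, which is the size of the input up to logarithmic factors.

The reduction also works with any other exact flow solver. A minimum-cost flow can be rewritten as an unregularized OT problem of proportional size (Ahuja et al., 1993, §2.4), and unregularized OT is the case $k=1$ of (3). The two problems thus have the same complexity as a function of $|E|$, up to a factor $L^{O(1)}$.

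## 6 Optimal transport with two-sided sparsity constraints

In this section, we constrain rows and columns together. This is natural for mixtures of experts, where one wants to limit both the tokens per expert and the experts per token.

**Formulation.** We take $\omega(u)=\gamma u^2/2$ on $\mathbb R_+$ and allow at most $k$ nonzeros in every row and every column. Let $\mathcal M_k$ be the set of matrices $\Lambda\in[0,1]^E$ whose row and column sums are at most $k$. The Lagrangian dual with respect to the marginal constraints has the value

$$
D_2=\min_{T\in\mathcal U(a,b),\ \Lambda\in\mathcal M_k}\ \langle T,C\rangle+\frac\gamma2\sum_{(i,j)\in E}\frac{t_{ij}^2}{\lambda_{ij}},
\tag{8}
$$

where $0/0=0$ and $t^2/0=\infty$ for $t>0$ (Appendix A.6). Dropping the bounds on the row sums of $\Lambda$ gives back the $k$-support norm formulation of Liu et al. Thus (8) differs from (3) only by $m$ linear inequalities.

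**Hardness.** An instance of **box feasibility** consists of an integer matrix $M$ with $N$ nonzeros and no zero row or column, an integer vector $f$, and a tolerance $\eta\in(0,1)$. The entries of $M$ and $f$ are at most $U$ in absolute value. The instance is *feasible* if $Mz=f$ for some $z\in[0,1]^d$. It is *$\eta$-infeasible* if $\|Mz-f\|_\infty>\eta$ for all such $z$.

Solving a bounded linear program to high accuracy reduces to distinguishing these cases, by slack variables, scaling and bisection on the objective. The following is proved in Appendix A.7.

> **Proposition 6 (Two-sided hardness).** Fix $k\ge2$. From an instance of box feasibility, one can compute in time $N\log^{O(1)}(2NU/\eta)$ an instance of (8), a number $\theta$, and $\varepsilon\ge\eta^2/(2NU)^{O(1)}$, such that
> $$\text{feasible}\ \Rightarrow\ D_2=\theta,\qquad\eta\text{-infeasible}\ \Rightarrow\ D_2>\theta+\varepsilon.$$
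> The instance has $m=n$, uniform marginals, costs from a fixed finite set, $\gamma=O(n)$ and $|E|=O(N\log2NU)$. Both implications remain true if all pairs outside $E$ are admitted at cost zero.

An algorithm for (8) running in time $|E|^{1+o(1)}L^{O(1)}$ would therefore solve all bounded linear programs in almost-linear time.

With uniform marginals and $m=n$, the remaining case $k=1$ is easy. The choice $\Lambda=nT$ is optimal by Cauchy–Schwarz, and (8) becomes an assignment problem.

## 7 Conclusion

We showed that the convex relaxation of sparsity-constrained OT is a linear flow problem with an added height variable, and that a small part of this network suffices to make constant progress. The relaxation can therefore be solved to high accuracy in almost-linear time for every $k$. The trade-off between sparsity and speed seen with gradient methods is not inherent in the problem. Constraining both sides of the plan, however, brings in the full difficulty of linear programming.

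Our results are theoretical. The fastest flow algorithms are not yet practical, and the performance of iteration (5) with a standard solver remains to be measured.

# Appendix

## A Proofs

### A.1 Layered representation (Proposition 1)

**The threshold.** Order the entries so that $t_1\ge\dots\ge t_m$. Each sum $\sum_{i>p}t_i$ with $p<k$ is at least $(k-p)t_k$, so $h\ge t_k$. The number $p_0$ of entries above $h$ is therefore less than $k$, and

$$
\sum_i\min(t_i,h)=p_0h+\sum_{i>p_0}t_i\ge kh.
$$

If $p$ attains the minimum defining $h$, the same sum is at most $ph+\sum_{i>p}t_i=kh$. Hence

$$
\sum_i\min(t_i,h)=kh.
\tag{9}
$$

It follows that (4) is a layering of $t$. Its cost is

$$
k\omega(h)+\sum_{i\le p_0}\big(\omega(t_i)-\omega(h)\big)=\sum_{i\le k}\omega(\max(t_i,h))=:\Phi_0(t).
$$

**Optimality.** Every layering $y$ of $t$ satisfies, for all $u\in[0,1]$,

$$
\int_0^u\langle y(v),\mathbf 1\rangle\,dv\le\min\Big\{ku,\ \sum_i\min(t_i,u)\Big\}.
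$$

The layering $x$ in (4) attains the first bound for $u\le h$ and the second for $u\ge h$. The measures $\langle x,\mathbf 1\rangle du$ and $\langle y,\mathbf 1\rangle du$ both have mass $b$, so the first is stochastically smaller. Since $w$ is nondecreasing, $x$ costs no more than $y$.

**Identification with the envelope.** Layerings form a convex set, and both $t$ and the cost depend linearly on the layering. Thus $\Phi_0$ is convex. If $\|t\|_0\le k$, then $y_i(u)=\mathbb 1[u<t_i]$ is a layering of cost $\Omega(t)$. Hence $\Phi_0\le\Omega$, and so $\Phi_0\le\Phi$.

For the converse, suppose first that $h=0$. Then $\|t\|_0<k$, and $\Phi_0(t)=\Omega(t)\ge\Phi(t)$.

If $h>0$, the vector $(\min(1,t_i/h))_i$ lies in $[0,1]^m$ and sums to $k$ by (9). It is therefore the mean indicator vector of a random $k$-element set $R$. This set contains $1,\dots,p_0$ almost surely. The random vector $z_i=\max(t_i,h)\mathbb 1[i\in R]$ has mean $t$. It lies in $b\triangle^m$ by (9), and $\Omega(z)=\Phi_0(t)$. Jensen's inequality gives $\Phi(t)\le\mathbb E\,\Omega(z)=\Phi_0(t)$. ∎

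### A.2 Local model (Proposition 2)

We first show that restricting to pieces loses only a factor of two. The idea is to squeeze additions of mass toward the cheap end of an interval and removals toward the expensive end.

> **Lemma 1 (Compression).** Let $I=[u_0,u_1)$ have endpoints on the grid. Let $K\subseteq\mathbb R^A$ be compact and convex with $0\in K$, and let $\xi:I\to K$ be measurable. There is a map $\zeta:I\to K$, constant on each piece of $I$, such that
> $$\int_I\zeta=\frac12\int_I\xi\qquad\text{and}\qquad\int_Iw\,\langle\zeta,\mathbf 1\rangle\le\frac12\int_Iw\,\langle\xi,\mathbf 1\rangle.$$

*Proof.* Let $\bar w(v)$ be the average of $w$ over the piece containing $v$. We claim that, for $u\in I$,

$$
\bar w\Big(\frac{u_0+u}2\Big)\le w(u)\le\bar w\Big(\frac{u+u_1}2\Big).
\tag{10}
$$

Let $v=(u_0+u)/2$. If $v<u_0+\delta$, its piece is a single grid interval, so $\bar w(v)=w(v)\le w(u)$. Otherwise $u_0+2^e\delta\le v<u_0+2^{e+1}\delta$ for some $e\ge0$. The piece then ends no later than $u_0+2^{e+1}\delta\le u$, which again gives $\bar w(v)\le w(u)$.

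Now let $v=(u+u_1)/2$. If $v\ge u_1-\delta$, then $\bar w(v)=w(v)\ge w(u)$. Otherwise $u_1-2^{e+1}\delta\le v<u_1-2^e\delta$ for some $e\ge0$. The piece then starts no earlier than $u_1-2^{e+1}\delta>u$. This proves (10).

Put $\sigma=\langle\xi,\mathbf 1\rangle$. Define $\zeta_0$ on the two halves of $I$ by

$$
\zeta_0\Big(\frac{u_0+u}2\Big)=\xi(u)\,\mathbb 1[\sigma(u)\ge0],\qquad
\zeta_0\Big(\frac{u+u_1}2\Big)=\xi(u)\,\mathbb 1[\sigma(u)<0].
$$

Let $\zeta$ be the average of $\zeta_0$ over each piece. Since $K$ is convex and contains $0$, the map $\zeta$ takes values in $K$. A change of variables gives $\int\zeta=\int\zeta_0=\frac12\int\xi$. It also gives

$$
\int_Iw\langle\zeta,\mathbf 1\rangle=\int_I\bar w\langle\zeta_0,\mathbf 1\rangle
=\frac12\int_{\sigma\ge0}\bar w\Big(\frac{u_0+u}2\Big)\sigma(u)\,du+\frac12\int_{\sigma<0}\bar w\Big(\frac{u+u_1}2\Big)\sigma(u)\,du.
$$

By (10), this is at most $\frac12\int_Iw\sigma$. ∎

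**Proof of the proposition.** The inequality $\Phi\le G_t$ follows from Proposition 1, because $G_t$ minimizes over fewer layerings.

For the second inequality, let $x$ be the layering (4) of $t$, replaced by its average on $[h^-,h^+)$. The price $w$ is constant there, so $x$ still costs $\Phi(t)$. Let $x'$ be an optimal layering of $t'$.

*Step 1: $x$ is constant on every cell.* This is clear for base cells. Above $h^+$ we have $x_i(u)=\mathbb 1[u<t_i]$, so it is also clear for private cells. For a shared cell, let $u\in I_\rho$ and $i\notin J_\rho$.

- If $i\ge k+1-\rho$, then $t_i\le v_{k+1-\rho}\le u$, so $x_i(u)=0$.
- If $i\le k-2\rho$, then $h^+\le u<v_{k+1-2\rho}$ forces $u<t_{k+1-2\rho}\le t_i$, so $x_i(u)=1$.

*Step 2: both $x$ and $(x+x')/2$ respect all budgets.* Every layering respects the budgets of base and private cells. On a shared cell, Step 1 and $|J_\rho|=\min(\rho,k-\rho)$ give

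$$
\sum_{i\notin J_\rho}x_i(u)=[k-2\rho]_+=k-\rho-|J_\rho|\le k-2|J_\rho|.
$$

The corresponding sum for $x'$ is at most $k$. The average of the two is at most $k-|J_\rho|$, as required.

*Step 3: compression.* For each cell $(A,I,q)$, let $x_A$ be the constant value from Step 1, and put

$$
K=\{y\in[0,1]^A:\langle y,\mathbf 1\rangle\le q\}-x_A,\qquad\xi=\tfrac12(x'_A-x_A).
$$

By Step 2, $K$ contains $0$ and all values of $\xi$. Apply Lemma 1 to every cell, and assemble the results into one map $\zeta:[0,1)\to\mathbb R^m$.

The map $y=x+\zeta$ is constant on pieces and respects all budgets. The budgets at each height sum to $k$, so $y$ is a layering. Its integral is $t+\frac14(t'-t)$, and its cost is at most $\Phi(t)+\frac14(\Phi(t')-\Phi(t))$. ∎

### A.3 Linear convergence (Proposition 3)

For $t\in b_j\triangle^m$, let $\hat G_j(t)$ be the least perturbed cost of routing $t$ to column $j$. Each unit of flow crosses exactly one perturbed arc. Hence $\hat G_j(t)$ and $\langle c_j,t\rangle+G_{t_j}(t)$ are finite on the same set, where they differ by at most $\tau b_j$.

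Let $V$ be the optimal perturbed cost. The first inequality of Proposition 2 gives $F(T^+)\le V+\tau$. By linear programming duality,

$$
V=\langle\alpha,a\rangle+\sum_j\ \min_{t\in b_j\triangle^m}\big\{\hat G_j(t)-\langle\alpha,t\rangle\big\}.
$$

Let $t'_j$ minimize $\langle c_j-\alpha,t\rangle+\Phi(t)$ over $b_j\triangle^m$. We bound the $j$-th minimum above by its value at $\frac34t_j+\frac14t'_j$. The second inequality of Proposition 2 gives

$$
V\le\langle\alpha,a\rangle+\frac34\sum_j\big[\langle c_j-\alpha,t_j\rangle+\Phi(t_j)\big]+\frac14\sum_j\big[\langle c_j-\alpha,t'_j\rangle+\Phi(t'_j)\big]+\tau.
$$

Since $\sum_jt_j=a$, the right side equals $\frac34F(T)+\frac14S(\alpha)+\tau$. This proves the main inequality. The two consequences follow from $S(\alpha)\le F^\star$ and by rearranging, respectively. ∎

### A.4 Sparsification (Proposition 4)

**Procedure.** Let $h_j$ be the threshold of column $j$. Call an entry *large* if $t_{ij}>h_j$, and *small* otherwise. These labels and thresholds stay fixed throughout. If column $j$ has $k-r_j$ large entries, its small entries sum to $r_jh_j$ by (9).

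We keep the large entries fixed and let the small ones move within $[0,h_j^+]$. A small entry is *free* if it lies strictly inside this interval. Insert the free entries one at a time into a forest on the rows and columns. When an entry closes a cycle, alternately add and subtract mass around the cycle, in a direction that does not increase $\langle T,C\rangle$. Stop when some entry reaches a bound, and remove the entries that are no longer free.

This preserves the marginals and the sum of the small entries in each column. Each entry is inserted and removed at most once. With dynamic trees (Sleator and Tarjan, 1983), the work is $O(|E|\log2|E|)$ operations. In the final plan $T'$, the free entries form a forest.

**Number of nonzeros.** Column $j$ has at most $r_j$ positive small entries equal to $h_j^+$. If it has a free entry, it has at most $r_j-1$ of them. Suppose that $n_0$ columns have free entries. There are then at most $kn-n_0$ nonzeros that are not free, and at most $m+n_0-1$ that are free.

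**Cost.** Columns with $h_j=0$ are unchanged. For any other column, use the layering that equals $\mathbb 1[u<t_{ij}]$ on large entries and $(t'_{ij}/h_j^+)\mathbb 1[u<h_j^+]$ on small entries. Its total at each height is at most $k-r_j+r_jh_j/h_j^+\le k$. By Proposition 1,

$$
\Phi(t'_j)-\Phi(t_j)\le r_j\Big(\frac{h_j}{h_j^+}\,\omega(h_j^+)-\omega(h_j)\Big)
\le k\Big(|\omega(h_j^+)-\omega(h_j)|+\frac{\delta}{h_j^+}|\omega(h_j^+)|\Big).
$$

We have $|\omega(h_j^+)|\le W(h_j^+)^{1/2}$ and $h_j^+\ge\delta$, so the right side is at most $2kW\sqrt\delta$. Summing over columns completes the proof. ∎

### A.5 Almost-linear time (Proposition 5)

**Parameters.** Let $\tau$ be the largest power of two with $44\tau\le\varepsilon/2$. Let $\delta=2^{-r}/W$, where $r\ge0$ is the least integer such that $3knW\sqrt\delta\le\varepsilon/2$. Then $\log(1/\tau)$ and $\log(1/\delta)$ are $O(L)$.

Let $\tilde\omega$ be the linear interpolant of $\omega$ on the grid, and mark the corresponding objects with a tilde. The interpolant is convex, and $\omega\le\tilde\omega\le\omega+W\sqrt\delta$. The closed form in Proposition 1 gives $\Phi\le\tilde\Phi\le\Phi+kW\sqrt\delta$. Therefore

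$$
F\le\tilde F\qquad\text{and}\qquad S\ge\tilde S-knW\sqrt\delta.
\tag{11}
$$

**Iterations.** One flow computation gives a feasible plan on the grid. We then iterate (5) for $\tilde\omega$, replacing each cost (6) by a multiple of $\tau$ within distance $\tau$. This requires $O(L)$ bits of $\omega$ at the endpoints of each piece. After dividing masses by $\delta$ and costs by $\tau$, all data are $O(L)$-bit integers. Integral optimal flows keep the iterates on the grid.

Write $\Delta(T)=\tilde F(T)-\tilde F^\star$. Since $|\tilde\omega|\le W$, we have $\Delta\le2W(1+kn)$ initially. Proposition 3 gives $\Delta(T^+)\le\frac34\Delta(T)+2\tau$. After $O(L)$ iterations, we therefore reach a plan $T$ with $\Delta(T)\le9\tau$.

**Certificate.** Solve (5) once more at $T$, and read $\alpha$ from the optimal node potentials. Proposition 3 and $\tilde F(T^+)\ge\tilde F^\star$ give

$$
\tilde F(T)-\tilde S(\alpha)\le4\big(\tilde F(T)-\tilde F(T^+)\big)+8\tau\le44\tau.
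$$

Apply Proposition 4 to $T$. By (11), the resulting plan satisfies

$$
F(T')-S(\alpha)\le44\tau+3knW\sqrt\delta\le\varepsilon.
$$

**Running time.** Building a network requires sorting each column and listing the arcs, which takes $|E|L^{O(1)}$ time. The same bound covers sparsification and the computation of potentials. Applying the two flow bounds from §1 to the size (7) gives the result. ∎

### A.6 Primal form of the two-sided dual (Equation 8)

Add multipliers $\alpha$ and $\beta$ for the marginal constraints, and minimize the Lagrangian over nonnegative matrices with a given support. The indicator matrices of the allowed supports are the vertices of $\mathcal M_k$, by total unimodularity. The dual value is therefore

$$
\sup_{\alpha,\beta}\ \min_{\Lambda\in\mathcal M_k}\ \langle\alpha,a\rangle+\langle\beta,b\rangle-\frac1{2\gamma}\sum_{(i,j)\in E}\lambda_{ij}[\alpha_i+\beta_j-c_{ij}]_+^2.
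$$

The expression is concave in $(\alpha,\beta)$ and linear in $\Lambda$, and $\mathcal M_k$ is compact and convex. The minimax theorem lets us exchange the two operations. For fixed $\Lambda$, the supremum is the dual of the convex quadratic program in $T$ that appears in (8). The two have the same value, which is $+\infty$ when that program is infeasible. ∎

### A.7 Two-sided hardness (Proposition 6)

The *total violation* of a system of equations is the sum of its absolute residuals. The reduction has three steps.

**Step 1: short equations.** A *literal* is a variable $z\in[0,1]$ or its complement $1-z$. A *short equation* says that a sum of at most four literals, with repetitions allowed, equals an integer between zero and the number of literals.

Add a variable $z_0$ and the equation $z_0=1$. By complementing variables with negative coefficients, write each row of $Mz=f$ as $\sum_i\mu_i\ell_i=f'$, with positive integers $\mu_i$ and literals $\ell_i$. We may assume that $0\le f'\le\sum_i\mu_i$. Otherwise the input is not feasible, and we replace it by the fixed system $z=0$, $z=1$ with tolerance $1/4$.

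Choose $B$ with $NU<2^B\le2NU$. The row is equivalent to the equality of two convex combinations,

$$
2^{-B}\sum_i\mu_i\ell_i+\Big(1-2^{-B}\sum_i\mu_i\Big)(1-z_0)
\quad\text{and}\quad
2^{-B}f'z_0+(1-2^{-B}f')(1-z_0).
$$

In each combination, expand the weights in binary, so that every term has a power of two as its weight. The weights sum to one, so the smallest occurs at least twice unless only one term remains. Replace two terms $\ell,\ell'$ of smallest weight by a new variable $y$ of twice that weight, and impose

$$
y+y+(1-\ell)+(1-\ell')=2.
$$

When the two combinations have become single literals $y$ and $y'$, impose $y+(1-y')=1$.

This produces $O(NB)$ short equations, which are solvable if the input is feasible. Conversely, suppose an assignment has total violation $\sigma$. Each merge changes a combination by at most its residual, and the error in $z_0$ changes each combination by at most $1-z_0$. Hence

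$$
\|Mz-f\|_\infty\le2^{B+1}\sigma.
\tag{12}
$$

Finally, for each short equation, add the equivalent equation obtained by complementing all its literals. Every variable now has equally many plain and complemented occurrences. If $R=O(NB)$ is the total number of occurrences, the right-hand sides sum to $R/2$.

**Step 2: a weighted fractional matching.** We build a bipartite *core graph* with parts $P$ and $Q$ and vertex labels $g_v\in\{1,2,3\}$.

- Each occurrence of a literal has two vertices in $Q$, with label $2$.
- Each equation with right-hand side $r$ has $2r$ vertices in $P$, with label $2$. They are adjacent to all $Q$-vertices of the occurrences in that equation.
- The occurrences of each variable are placed on a circle, alternately plain and complemented. Each gap between consecutive occurrences has one vertex in $P$, adjacent to their four $Q$-vertices. The labels of these gap vertices alternate between $1$ and $3$.

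Then $|P|=|Q|=2R$, and there are $O(R)$ edges. For edge weights $\lambda\ge0$, let $\lambda(v)$ be the total weight of core edges at $v$. Consider the system

$$
\lambda(v)=1\quad(v\in P\cup Q),\qquad\sum_pg_p\lambda_{pq}=2\quad(q\in Q).
\tag{13}
$$

A solution of the short equations gives a solution of (13). For an occurrence with value $\ell$, each of its two vertices takes $(1-\ell)/2$ from each adjacent gap vertex. It also takes $\ell/(2r)$ from each vertex of its equation; if $r=0$, then $\ell=0$ and there is nothing to take. The equations at $Q$ are immediate. A gap vertex has total one because its two neighboring literals are complementary. An equation vertex has total one because the literals of its equation sum to $r$.

Conversely, suppose that $\lambda\ge0$ has total violation $\sigma$ in (13). At a vertex $q\in Q$, let $\lambda_1,\lambda_2,\lambda_3$ be the weights received from the three labels. Up to their residuals, the two equations at $q$ are

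$$
\lambda_1+\lambda_2+\lambda_3=1,\qquad\lambda_1+2\lambda_2+3\lambda_3=2.
$$

They force $\lambda_1=\lambda_3=(1-\lambda_2)/2$, up to a constant times those residuals.

For an occurrence $o$, let $\ell_o$ be the mean of $\lambda_2$ over its two vertices. The gap vertex between $o$ and $o'$ then forces $\ell_o+\ell_{o'}=1$, up to a constant times the residuals at the five vertices involved. These errors sum to $O(\sigma)$ around each circle.

Give each variable the value $\ell_o$ of one of its plain occurrences, clipped to $[0,1]$. Clipping changes it by at most $\sigma$. Every $\ell_o$ is now within $O(\sigma)$ of the value of its literal. For an equation with right-hand side $r$, the sum of its $\ell_o$ is half the total weight at its $2r$ vertices, hence $r+O(\sigma)$. The short equations thus have total violation $O(R\sigma)$. By (12), we obtain $z\in[0,1]^d$ with

$$
\|Mz-f\|_\infty=O(2^BR\sigma).
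\tag{14}
$$

**Step 3: the transport problem.** Take $2(k-1)$ copies of the core graph. In half of them, the vertices of $P$ are rows and those of $Q$ are columns. In the other half, the roles are reversed. Thus $m=n=4(k-1)R$.

For each core vertex $v$, join each of its $k-1$ row copies to each of its $k-1$ column copies by a *link*. Let $E$ consist of the core edges and the links. Define

$$
s_e=\begin{cases}g_p&\text{on a core edge }pq\text{ with }p\in P,\\ 8-g_v/(k-1)&\text{on a link between copies of }v,\\ 0&\text{on all other pairs,}\end{cases}
\qquad c_e=-s_e.
$$

For now, give every row and column the mass $\mu=8(k-1)$, and take $\gamma=1$. Dividing the plan and the objective by $\mu n$ gives the equivalent instance with uniform probability marginals and $\gamma=\mu n$. The argument below holds whether or not pairs outside $E$ are admitted.

Let $(T,\Lambda)$ be feasible for (8), with finite objective value $H$. Completing squares gives

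$$
2H=\sum_e\frac{(t_e-s_e\lambda_e)^2}{\lambda_e}-\sum_es_e^2\lambda_e.
$$

For a link $e$, put $\nu_e=1-\lambda_e\ge0$. For each copy $p$ of a vertex of $P$, let $\nu_p\ge0$ be $k$ minus the total weight of the core edges and links at $p$. Then

$$
\lambda(p)=1-\nu_p+\sum_{\text{links }e\ni p}\nu_e.
\tag{15}
$$

Let $Z=\sum_pg_p^2+\sum_{\text{links}}s_e^2$, where $p$ ranges over all copies of vertices of $P$. Substitute (15) into

$$
\sum_es_e^2\lambda_e=\sum_pg_p^2\lambda(p)+\sum_{\text{links}}s_e^2(1-\nu_e).
$$

We have $g_p^2\ge1$. On a link between copies of $v$, we have $s_e^2-2g_v^2\ge25-18\ge1$. Therefore

$$
2H+Z\ \ge\ \sum_e\frac{(t_e-s_e\lambda_e)^2}{\lambda_e}+\sum_p\nu_p+\sum_{\text{links}}\nu_e\ \ge\ 0.
\tag{16}
$$

*The feasible case.* Use a solution of (13) in every copy, put $\lambda_e=1$ on links, and set $t_e=s_e\lambda_e$. Every row and column of $\Lambda$ sums to $k$. A copy of $v$ has mass $g_v$ on core edges and $\mu-g_v$ on links. The pair is thus feasible and has $H=-Z/2$, which is optimal by (16).

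*The converse.* Suppose that $H\le-Z/2+\varepsilon_0$, with $\varepsilon_0\le1$. By (16) and Cauchy–Schwarz,

$$
\sum_p\nu_p+\sum_{\text{links}}\nu_e\le2\varepsilon_0,\qquad\sum_e|t_e-s_e\lambda_e|\le\sqrt{2kn\varepsilon_0}.
$$

Restrict attention to one copy of the core graph. Equation (15) gives $\sum_p|\lambda(p)-1|\le2\varepsilon_0$. The constraint $\Lambda\in\mathcal M_k$ gives $\lambda(q)\le1+\sum_{\text{links }e\ni q}\nu_e$, so $\sum_q[\lambda(q)-1]_+\le2\varepsilon_0$. Since $|P|=|Q|$, we have $\sum_q(\lambda(q)-1)=\sum_p(\lambda(p)-1)$. It follows that $\sum_q|\lambda(q)-1|\le6\varepsilon_0$.

The mass at each $q$ is $\mu$, and the values $s_e$ on its links sum to $\mu-2$. Hence

$$
\sum_q\Big|\sum_pg_p\lambda_{pq}-2\Big|\le16\varepsilon_0+\sqrt{2kn\varepsilon_0}.
$$

Thus (13) has total violation $O(\sqrt{kn\varepsilon_0})$. By (14), a suitable $\varepsilon_0=\eta^2/(2NU)^{O(1)}$ yields $z\in[0,1]^d$ with $\|Mz-f\|_\infty\le\eta$. The input is then not $\eta$-infeasible.

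The proposition follows with $\theta=-Z/(2\mu n)$ and $\varepsilon=\varepsilon_0/(\mu n)$. For fixed $k$, each of the three steps lists $O(NB)$ objects with $O(B)$-bit descriptions, which gives the stated size and running time. ∎
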